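\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.3in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\stm}[1]{\par\medskip\noindent{\bf #1}: }
\newcommand{\prf}{\par\smallskip\noindent{\it Proof}: }
\newcommand{\fin}{\hfill$\square$\par\medskip}
\begin{document}
\title{On the number of eigenvalues that a sample covariance matrix overestimates or underestimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given $n$ centered Gaussian observations in dimension $p\le n$, we prove that for every positive definite covariance matrix, with probability tending to 1 as $p\to\infty$, the sample covariance matrix underestimates at least $c\max\{p^{2/3}(\log p)^{1/6},p^{4/3}n^{-1/3}\}$ eigenvalues and overestimates at least $c\min\{p^{2/3}(\log p)^{1/6},(n\log n)^{1/3}\}$ eigenvalues. We construct covariance matrices showing that, apart from the universal constant $c$, neither bound can be improved.
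\end{abstract}

\section{Introduction}

Sample eigenvalues are usually more spread out than the true ones. Let $2\le p\le n$, let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors with $\Sigma$ positive definite, and let
\[
S=\frac1n\sum_{i=1}^n X_iX_i^t .
\]
(If the mean is estimated and the divisor is $n-1$, replace $n$ by $n-1$ everywhere.) We write $l_1\ge\dots\ge l_p$ for the eigenvalues of $S$, $\lambda_1\ge\dots\ge\lambda_p$ for those of $\Sigma$, and $q=p/n$.

Earlier work on the errors $l_i-\lambda_i$ is mainly of three kinds. There are classical results on the bias (Lawley \cite{lawley}, Cacoullos and Olkin \cite{co}), limit theorems for the extreme eigenvalues (e.g.\ Baik and Silverstein \cite{bs}, El Karoui \cite{ek}), and one-sided tail bounds for each eigenvalue (Gittens and Tropp \cite{gt}). The closest work to ours is that of Hayou \cite{hayou}, who studied the \emph{sign} of the error. Using inequalities of Muirhead \cite{muirhead}, he showed for fixed $q<1$ that $\PP(l_1>\lambda_1)\to1$ if a growing number of true eigenvalues lie close to $\lambda_1$. He obtained $\PP(l_p<\lambda_p)\to1$ under a similar condition.

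We ask how far these two conclusions extend to the rest of the spectrum. Let
\[
N_+=\#\{i: l_i>\lambda_i\},\qquad N_-=\#\{i:l_i<\lambda_i\},
\]
so that $N_++N_-=p$ almost surely. Theorems I and II show that the smallest orders of $N_-$ and $N_+$, over all $\Sigma$, are respectively
\[
r_-=\max\Big\{p^{2/3}(\log p)^{1/6},\ \frac{p^{4/3}}{n^{1/3}}\Big\},\qquad
r_+=\min\Big\{p^{2/3}(\log p)^{1/6},\ (n\log n)^{1/3}\Big\}.
\]
This holds with high probability and in expectation, uniformly in $n\ge p$. For fixed $q$ and large $p$, at least $c(n\log n)^{1/3}$ eigenvalues are therefore overestimated, with no condition on the spectrum. There is also a matrix of condition number at most 2 for which all but a proportion $Cq^{1/3}$ of the eigenvalues are overestimated, and the exponent $1/3$ is optimal. To our knowledge these extremal counts have not been determined before. Treating the eigenvalues one at a time cannot give $r_-$: only a proportion $q/4$ of them are individually forced to be underestimated (Section 6).

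Section 2 reduces the problem to an additive Gaussian perturbation. Sections 3 and 4 prove the two theorems, and Sections 5 and 6 discuss them. The letters $c,C$ denote positive universal constants that may change from line to line. We take $\Sigma=\diag(\lambda_1,\dots,\lambda_p)$ without loss of generality.

\section{Wishart matrices and Dyson's Brownian motion}

\subsection{Classical facts}

We have $S=\Sigma^{1/2}W\Sigma^{1/2}$, where $nW$ has the Wishart law $W_p(n,I)$. The Schur complement of the leading $k\times k$ block of $nW$ has law $W_{p-k}(n-k,I)$, and $\det(nW)$ is a product of independent variables $\chi^2_n,\dots,\chi^2_{n-p+1}$ \cite{mbook}. Each of the events
\begin{equation}\label{ds}
\sqrt{\lambda_{\max}(nW)}\ge\sqrt n+\sqrt p+u,\qquad \sqrt{\lambda_{\min}(nW)}\le\sqrt n-\sqrt p-u
\end{equation}
has probability at most $e^{-u^2/2}$ for $u\ge0$ \cite{ds}. By interlacing applied to $S^{-1}$, the eigenvalue $l_{p+1-j}$ is at most the norm of the $j\times j$ Schur complement in $S$. Hence
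\begin{equation}\label{single}
\PP(l_{p+1-j}\ge\lambda_{p+1-j})\le\exp\Big(-\tfrac12\big(\sqrt n-\sqrt{n-p+j}-\sqrt j\big)_+^2\Big).
\end{equation}

Let $Z_t$ be a symmetric $p\times p$ matrix Brownian motion, with variance $t$ off the diagonal and $2t$ on it. Thus $Z_1$ belongs to the Gaussian orthogonal ensemble (GOE).

\stm{Definition} Let $A=\diag(a_1,\dots,a_p)$ with $a_1\le\dots\le a_p$, and let $x_1(t)\le\dots\le x_p(t)$ be the eigenvalues of $A+Z_t$. The \emph{displacements} of $A$ are $d_k=x_k(1)-a_k$. Note that $a$ and $x$ are numbered increasingly.
\medskip

The $x_k(t)$ are distinct for $t>0$, and they form the unique strong solution of Dyson's equation \cite[Section 4.3]{agz}
\begin{equation}\label{dbm}
dx_k=\sqrt2\,dB_k+\sum_{j\ne k}\frac{dt}{x_k-x_j},
\end{equation}
where the $B_k$ are independent standard Brownian motions. Let $F$ be a $\kappa$-Lipschitz function of the vector $x(t)$, with $t\le1$. Gaussian concentration and the Hoffman--Wielandt inequality give
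\begin{equation}\label{conc}
\E e^{F-\E F}\le e^{\kappa^2},\qquad \PP(F-\E F\ge u)\le e^{-u^2/(4\kappa^2)}.
\end{equation}
The second bound also holds with a median in place of the mean.

\subsection{Reduction to an additive perturbation}

\stm{Lemma 1} There is a constant $C_0\ge1$ with the following property. Let $p\le n/2$, and put
\[
a_k=\sqrt n\log\lambda_{p+1-k},\qquad \delta_k=\sqrt n\log\frac{l_{p+1-k}}{\lambda_{p+1-k}},\qquad \tau=\frac{C_0\,p}{\sqrt n}.
\]
Then $\delta$ and $d$ can be coupled so that $\max_k|\delta_k-d_k|\le\tau$ with probability at least $1-Ce^{-cp}$.

\prf \emph{Step 1.} We first compare $W$ with the GOE, using the tridiagonal models of Trotter, Silverstein, and Dumitriu and Edelman (see \cite{de}). Take independent $\alpha_i\sim\chi_{n-i+1}$ and $\beta_i\sim\chi_{p-i}$, and set $\beta_0=0$. The spectrum of $nW$ has the law of the spectrum of the tridiagonal matrix $J$ with diagonal $\alpha_i^2+\beta_{i-1}^2$ and off-diagonal $\alpha_i\beta_i$. For the GOE the corresponding matrix $J'$ has diagonal $\sqrt2g_i$ and off-diagonal $\beta_i$, where the $g_i$ are independent standard normal variables, independent of $\beta$.

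Realize $\alpha_i$ as $|\zeta_1|$, where $\zeta$ is a Brownian motion in dimension $m=n-i+1$. By It\^o's formula, for a scalar Brownian motion $B$,
\[
\alpha_i^2=m+2\int_0^1\sqrt{mt}\,dB_t+2\int_0^1(|\zeta_t|-\sqrt{mt})\,dB_t .
\]
We define $\sqrt{2m}\,g_i$ to be the middle term. The last term has $L^r$ norm at most $Cr$ for all $r\ge2$, by Gaussian concentration and the Burkholder--Davis--Gundy inequality. So, with probability at least $1-Ce^{-cp}$, for all $i$ this term is at most $p$ in absolute value, $|g_i|\le\sqrt p$ and $\beta_i\le2\sqrt p$. On this event $\alpha_i^2=n+\sqrt{2n}\,g_i+O(p)$ and $\alpha_i=\sqrt n+O(\sqrt p)$. Therefore $\|J-nI-\sqrt nJ'\|\le Cp$.

By (\ref{ds}), the eigenvalues of $W$ lie between $(1-1.2\sqrt q)^2\ge c$ and $(1+1.2\sqrt q)^2$ with probability at least $1-2e^{-cp}$. In this range $\log w=w-1+O(q)$. Thus the ordered spectra of $\sqrt n\log W$ and of $Z_1$ can be coupled within $Cp/\sqrt n$, outside an event of probability $Ce^{-cp}$.

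\emph{Step 2.} We use the Brownian motion of ellipsoids of Norris, Rogers and Williams \cite{nrw}. Let $M_0=I$ and $dM=M\,d\mathbf B/\sqrt{2n}$, where $\mathbf B$ has independent standard Brownian entries. Let $P_t=M_tM_t^t$, and let $\xi_1\le\dots\le\xi_p$ be the eigenvalues of $\sqrt n\log(\Sigma^{1/2}P_t\Sigma^{1/2})$. Suppose first that the $a_k$ are distinct. Up to the first collision, It\^o's formula gives
\[
d\xi_k=\sqrt2\,dB_k+\frac1{\sqrt n}\Big(\sum_{j\ne k}\frac1{e^{(\xi_k-\xi_j)/\sqrt n}-1}+\frac p2-1\Big)dt .
\]
Since $-1<\frac1{e^u-1}-\frac1u<0$, this drift differs from that of (\ref{dbm}) by at most $p/(2\sqrt n)$. By Girsanov's theorem there are no collisions.

Solve (\ref{dbm}) with the same $B_k$. At an index $k$ maximizing $\xi_k-x_k$, we have $1/(\xi_k-\xi_j)\le1/(x_k-x_j)$ for all $j\ne k$. So this maximum grows at rate at most $p/(2\sqrt n)$. Treating the minimum in the same way, we get $\max_k|\xi_k(1)-x_k(1)|\le p/(2\sqrt n)$. By taking weak limits, such a coupling exists for every $\Sigma$.

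\emph{Step 3.} Step 1, together with Step 2 for $\Sigma=I$, couples the spectra of $\log W$ and $\log P_1$ within $Cq$. Both matrices have orthogonally invariant laws, so we may give them the same independent Haar eigenvectors. Then $e^{-Cq}P_1\preceq W\preceq e^{Cq}P_1$ with probability at least $1-Ce^{-cp}$. Multiplying on both sides by $\Sigma^{1/2}$ gives $|a_k+\delta_k-\xi_k(1)|\le Cp/\sqrt n$ for all $k$. We conclude by gluing this coupling to that of Step 2 for $\Sigma$. \fin

\section{The number of underestimated eigenvalues}

We first prove several lemmas on the displacements. Lemmas 2 to 7 hold for every $A$ and lead to the lower bounds. Lemma 8 provides the examples.

\subsection{The total displacement controls the largest one}

\stm{Lemma 2} For all $k$, $s>0$ and $t\le1$,
\[
\E x_k(t)\ge a_k-s-\sum_{j\ge k}\frac1{a_j-a_k+s}.
\]

\prf We have $x_k(t)\ge\min_v v^t(A+Z_t)v$, the minimum being over unit vectors supported on $\{k,\dots,p\}$. For unit vectors, $\E(v^tZ_tv-w^tZ_tw)^2=4t(1-\langle v,w\rangle^2)\le4|v-w|^2$. With $g$ a standard normal vector, the Sudakov--Fernique inequality gives
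\[
a_k-\E x_k(t)\le s+\E\max_v\sum_{j\ge k}\big(2g_jv_j-(a_j-a_k+s)v_j^2\big).
\]
The $j$th term is at most $g_j^2/(a_j-a_k+s)$. \fin

\stm{Lemma 3} If $D\ge p^{1/3}$ and $\sum_k\E|d_k|\le D^3$, then $\max_k|d_k|\le CD$ with probability at least $1-Ce^{-cp^{2/3}}$.

\prf Suppose that $a_{k+1},\dots,a_{k+2r}$ lie in an interval of length $h$. Split these indices into a lower and an upper half. Let $Y$ be the $r\times r$ block of $Z_1$ with rows in the lower half and columns in the upper half, and let $O$ be its orthogonal polar factor. Let $\Pi$ be the orthogonal projection that is zero on the first $k$ coordinates, the identity on the last $p-k-2r$, and
\[
\begin{pmatrix}\sin^2\theta\,I&\ \sin\theta\cos\theta\,O\\ \sin\theta\cos\theta\,O^t&\ \cos^2\theta\,I\end{pmatrix}
\]
on the others. Its rank is $p-k-r$, so Ky Fan's principle gives $\sum_{j>k+r}x_j(1)\ge\tr\Pi(A+Z_1)$. The nuclear norm of $Y$ satisfies $\E\|Y\|_*\ge(\E\|Y\|_F)^2/\E\|Y\|\ge r^{3/2}/4$. Taking expectations and choosing $\sin\theta=\sqrt r/(8(h+\sqrt r))$, we obtain
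\[
D^3\ge\tfrac12r^{3/2}\sin\theta\cos\theta-rh\sin^2\theta\ge\frac{r^2}{64(h+\sqrt r)}.
\]
Hence an interval of length $h\ge D$ contains at most $C\sqrt{D^3h}$ of the $a_j$. Summing over dyadic scales gives $\sum_j(|a_j-a_k|+D)^{-1}\le CD$ for every $k$. Lemma 2 with $s=D$, applied to $A$ and to $-A$, yields $|\E d_k|\le CD$. We finish with (\ref{conc}) and a union bound. \fin

\subsection{The case of a small total displacement}

For $\im z>0$, define $L_t(z)=\sum_j\log(z-x_j(t))$ and $G_t(z)=\sum_j(z-x_j(t))^{-1}$.

\stm{Lemma 4} Let $s\ge2$, $\im z\ge100s$ and $|G_0(z)|\le s$. With probability at least $3/4$,
\[
|G_1(z)|\le2s\qquad\text{and}\qquad\big|L_1(z)-L_0(z)+\tfrac12G_0(z)^2\big|\le s^2/4 .
\]

\prf By (\ref{dbm}), with primes denoting derivatives in $z$,
\begin{align*}
dL&=-\sqrt2\sum_j\frac{dB_j}{z-x_j}+\tfrac12(G'-G^2)\,dt,\\
dG&=\sqrt2\sum_j\frac{dB_j}{(z-x_j)^2}+(\tfrac12G''-GG')\,dt .
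\end{align*}
Stop at time 1 or when $|G_t-G_0|=s/10$, whichever comes first. Until then, $\sum_j|z-x_j|^{-2}=|\im G_t|/\im z\le0.011$. So the drift of $G$ is at most $s/50$ in modulus, and its stopped martingale part has second moment at most $10^{-6}$. The probability of stopping before time 1 is thus at most $10^{-4}$.

The drift of $L$ differs from $-G_0^2/2$ by at most $0.105s^2+0.0055\le s^2/8$. Its stopped martingale part has second moment at most $0.022$, so it exceeds $s^2/8$ in modulus with probability at most $0.088$. \fin

\stm{Lemma 5} For $s\ge2$, the number of indices $k$ with $|G_0(a_k+100s\,\mathrm i)|>s$ is at most $Cs^{-1}\sum_j\E|d_j|$.

\prf We use the weak-type inequality for the Cauchy integral. If $\phi\in L^1(\mathbb R)$ and
\[
\phi^*(v)=\sup_{|\operatorname{Re}z-v|\le\im z}\Big|\int\frac{\phi(u)\,du}{z-u}\Big|,
\]
then $\{\phi^*\ge y\}$ has Lebesgue measure at most $C\|\phi\|_1/y$. (The function $\phi^*$ is dominated by the maximal Hilbert transform plus a multiple of the Hardy--Littlewood maximal function; for these see \cite[Chapters I, II]{stein}.) Now $L_1-L_0$ is the Cauchy integral of a signed sum $\phi$ of the indicators of the intervals between $a_j$ and $x_j(1)$, and $\|\phi\|_1\le\sum_j|d_j|$.

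For each $k$ counted in the lemma, continuity gives $\eta_k>100s$ with $|G_0(a_k+\mathrm i\eta_k)|=s$. Let $I_k=[a_k-\eta_k,a_k+\eta_k]$. By Vitali's lemma there is a disjoint subfamily $(I_k)_{k\in\mathcal V}$ whose triples cover all these intervals. This subfamily is not random. Since $|\im G_0(a_k+\mathrm i\eta_k)|\le s$, the triple of $I_k$ contains at most $10s\eta_k$ of the $a_j$.

By Lemma 4, each $I_k$ is contained in $\{\phi^*\ge s^2/4\}$ with probability at least $3/4$. Taking expectations gives $\sum_{k\in\mathcal V}\eta_k\le Cs^{-2}\sum_j\E|d_j|$, and the lemma follows. \fin

The next proof changes variables in the eigenvalues, a device familiar from Johansson \cite{joh}.

\stm{Lemma 6} If $b\ge1$ and $\sum_k\E|d_k|\le pb$, then for every $m\ge1$,
\[
\PP\big(\#\{k:d_k<-b\}\le m\big)\le Cb^{-4}+\frac mp\,e^{Cb^4}.
\]

\prf Let $\mathcal E$ be the event on the left. Write $H=A+Z_1$ and $x_j=x_j(1)$. Let $s\ge2b$ be a large constant multiple of $b$, and put $R=100s$. By Lemma 5 and Markov's inequality, at least $p/2$ indices $k$ satisfy $|G_0(a_k+\mathrm iR)|\le s$ and $\E|d_k|\le4b$. Fix such a $k$, put $z=a_k+\mathrm iR$, and define
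\[
\psi(u)=\frac{R^3}{2|u-z|^2}=\frac{R^2}2\im\frac1{u-z},\qquad Q=\sum_j\frac{R^2}{|x_j-z|^2}=R\,|\im G_1(z)| .
\]
Let $\Delta_{ij}=(\psi(x_i)-\psi(x_j))/(x_i-x_j)$, with $\Delta_{jj}=\psi'(x_j)$. The second formula for $\psi$ gives $|\Delta_{ij}|\le R^2/(2|x_i-z||x_j-z|)\le1/2$. Therefore
\begin{equation}\label{Q}
\sum_j\psi(x_j)=\frac{RQ}2,\qquad\sum_j\psi(x_j)^2\le\frac{R^2Q}4,\qquad\sum_{i,j}\Delta_{ij}^2\le\frac{Q^2}4 .
\end{equation}
By Lemma 4 the median of $Q$ is at most $R^2/50$. As $\sqrt Q$ is a 1-Lipschitz function of $x$, (\ref{conc}) gives $\PP(Q>R^2)\le e^{-cR^2}$ and $\E Q^2\le CR^4$.

The map $T(H)=H-\psi(H)$ is a diffeomorphism of the space of symmetric matrices. It preserves the order of the eigenvalues, and its Jacobian is $\prod_{i\le j}(1-\Delta_{ij})$. The density of $H$ is proportional to $\exp(-\|H-A\|_F^2/4)$. So, for every Borel set $\mathcal B$,
\begin{equation}\label{change}
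\PP(H\in T(\mathcal B))=\E\big[e^{-\Lambda}\mathbf 1_{H\in\mathcal B}\big],
\end{equation}
where
\begin{align*}
\Lambda&=\frac14\sum_j\psi(x_j)^2-\sum_{i\le j}\big(\Delta_{ij}+\log(1-\Delta_{ij})\big)-\Xi,\\
\Xi&=\frac12\tr(Z_1\psi(H))-\sum_{i\le j}\Delta_{ij}.
\end{align*}
For a standard normal vector $g$ and a smooth Lipschitz vector field $v$, integration by parts gives $\E(\langle g,v\rangle-\operatorname{div}v)^2\le\E|v|^2+\E\|\nabla v\|_F^2$. We apply this with $g=Z_1/\sqrt2$ and $v=\psi(H)/\sqrt2$. By (\ref{Q}) we get $\E\,\Xi^2\le CR^4$. Also $-u-\log(1-u)\le u^2$ for $|u|\le1/2$, so $\Lambda\le\frac5{16}R^4+|\Xi|$ when $Q\le R^2$. Using (\ref{conc}) for $d_k$, we see that the event
\[
\Omega_k=\{Q\le R^2,\ \Lambda\le R^4,\ d_k\le R/4\}
\]
has probability at least $1-Cb^{-4}$.

Let $H\in\mathcal E\cap\Omega_k$. The $k$th displacement of $T(H)$ is at most $R/4-\psi(a_k+R/4)=R/4-8R/17\le-R/5$. If the $j$th displacement of $T(H)$ is at most $-R/5$, then $d_j<-b$ or $\psi(x_j)\ge R/10$. By (\ref{Q}), at most $5R^2$ indices have the second property. Hence $T(\mathcal E\cap\Omega_k)$ is contained in
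\[
\mathcal E_k=\{d_k\le-R/5\}\cap\big\{\#\{j:d_j\le-R/5\}\le m+5R^2\big\}.
\]
No matrix belongs to more than $m+5R^2$ of the sets $\mathcal E_k$. Summing (\ref{change}) over our indices $k$ gives
\[
m+5R^2\ge\sum_k\PP(\mathcal E_k)\ge\frac p2\,e^{-R^4}\big(\PP(\mathcal E)-Cb^{-4}\big),
\]
which proves the lemma. \fin

\stm{Lemma 7} There is a constant $\varepsilon_0\in(0,1]$ with the following property. Put
\[
b_*=\varepsilon_0(\log p)^{1/4},\qquad b=\max\Big\{b_*,\ \frac1p\sum_k\E|d_k|\Big\},
\]
and assume $b_*\ge1$. With probability at least $1-C/\log p$, at least $c(pb)^{2/3}$ indices satisfy $d_k<-b/8$, and at least $c(pb)^{2/3}$ indices satisfy $d_k>b/8$. If $b>b_*$, the probability is at least $1-Ce^{-cp^{2/3}}$.

\prf By the symmetry $A\mapsto-A$, it is enough to count negative displacements. If $b=b_*$, apply Lemma 6 with $m=p^{3/4}$, choosing $\varepsilon_0$ so that $e^{Cb_*^4}\le p^{1/8}$.

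Suppose $b>b_*$. Since $\sum_k\E d_k=0$, the $\sqrt p$-Lipschitz function $\sum_k(-d_k)_+$ has mean $pb/2$. By (\ref{conc}) it is at least $pb/4$ with probability at least $1-e^{-p/64}$. The indices with $d_k\ge-b/8$ contribute at most $pb/8$ to this sum. On the event of Lemma 3, each other index contributes at most $C(pb)^{1/3}$. \fin

\subsection{A spectrum in which most eigenvalues move up}

\stm{Lemma 8} There are constants $b_0\ge1$ and $c_1\in(0,1)$ with the following property. Let $b_0\le b\le\sqrt p$, $D=(pb)^{1/3}$, $K=\lceil4D^2\rceil$, and
\begin{equation}\label{ex}
a_k=\frac1{pb}\Big(\max(k,K)^2+\frac{\max(k,K)^{5/2}}{\sqrt p}\Big).
\end{equation}
Then for $2K<k\le p$ and $0<u\le D$,
\[
\PP(d_k\le c_1b-u)\le e^{-bu^3/160}.
\]

\prf We may assume $2K<p$. We take $b_0\ge45$, so that $p\ge45^2$. Note that $b\le D$ and $b\sqrt p\le D^2$.

\emph{Step 1: a deterministic barrier.} Let $\gamma=1/135$. For $t\in[0,1]$ and $v\in[0,p^2]$, define
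\[
\Phi_t(v)=\frac1{pb}\Big(v+\frac{v^{5/4}}{\sqrt p}\Big)+\frac{\gamma\,t\,b\sqrt p}{(v+D^4)^{1/4}} .
\]
This function is convex, and
\[
\frac1{2pb}\le\Phi_t'\le\frac9{4pb},\qquad\Phi_t''(v)\ge\frac{5v^{-3/4}}{16\,pb\sqrt p}.
\]
Put $y_i(t)=\Phi_t(i^2)$ and $F_i=\sum_{j\ne i}(y_i-y_j)^{-1}$. Then $y_i(0)\le a_i$, with equality for $i\ge K$. For $j\ne i$, convexity gives
\[
\frac{\Phi_t'(i^2)}{y_i-y_j}-\frac1{i^2-j^2}=\frac{\Phi_t(j^2)-\Phi_t(i^2)-\Phi_t'(i^2)(j^2-i^2)}{(y_i-y_j)(i^2-j^2)}\ge0 .
\]
For $j<i$, the bounds on the derivatives show that this quantity is at least $\frac5{72}i^{-3/2}p^{-1/2}$. The sum of $(i^2-j^2)^{-1}$ over all positive integers $j\ne i$ equals $-3/(4i^2)$, and dropping the terms $j>p$ increases it. Therefore
\[
\Phi_t'(i^2)F_i\ge\frac{5(i-1)}{72\,i^{3/2}\sqrt p}-\frac3{4i^2}.
\]
If $i\ge D^2$, then $i^{3/2}\ge p$ and the right side is at least $1/(60\sqrt{ip})$. We conclude that
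\begin{align}
&\dot y_i\le\gamma b\sqrt{p/i}\le F_i&&\text{if }i\ge D^2,\label{hi}\\
&\dot y_i-F_i\le2D^3\ \text{ and }\ y_i\le3D&&\text{if }i<D^2.\label{lo}
\end{align}

\emph{Step 2: the low indices.} Put $w_i=y_i-x_i$. We have $a_1\ge K^2/D^3\ge16D$. Lemma 2 with $s=\sqrt K$ gives
\[
\E x_1(t)\ge a_1-3\sqrt K-\sum_{j>2K}\frac{D^3}{j^2-K^2}\ge16D-4\sqrt K\ge7D .
\]
By (\ref{conc}) and (\ref{lo}), $\E e^{w_i(t)}\le e^{1-4D}$ for $i<D^2$. Together with (\ref{hi}), this yields
\begin{equation}\label{err}
\sum_i(\dot y_i-F_i)_+\,\E e^{w_i(t)}\le2D^5e^{1-4D}\le C .
\end{equation}

\emph{Step 3: weights.} We localize with exponential weights, as in the finite speed of propagation estimates of Erd\H os and Yau \cite{ey}. Fix $k\ge K$ and define
\[
m=\Big(\frac{pb}k\Big)^2,\qquad\omega_i=2\log\Big(1+\frac{|i^2-k^2|}{km}\Big),\qquad\rho_{ij}=\frac{|\omega_i-\omega_j|}{|y_i-y_j|}.
\]
We claim that for all $t\le1$,
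\begin{equation}\label{wts}
\sum_ie^{-\omega_i}\le1+2m,\qquad\rho_{ij}\le\frac12,\qquad\sum_{j\ne i}\rho_{ij}^2\le C .
\end{equation}
The first bound follows from $|i^2-k^2|\ge k|i-k|$. For the others we use $|y_i-y_j|\ge|i^2-j^2|/(2pb)$ and distinguish two cases.

If $i,j\le k/2$, then $|\omega_i-\omega_j|\le8|i^2-j^2|/(3k^2)$. So $\rho_{ij}\le6D^3/k^2\le k^{-1/2}$, and these terms contribute at most 1 to the sum.

Otherwise $|i^2-j^2|\ge k|i-j|/2$. We also have $|\omega_i-\omega_j|\le2\log(1+|i^2-j^2|/(km))$, and $\log(1+v)/v$ is decreasing. Hence
\[
\rho_{ij}\le\frac{8\sqrt m}{|i-j|}\log\Big(1+\frac{|i-j|}{2m}\Big)\le\frac4{\sqrt m}\le\frac4b .
\]
These terms contribute at most $64\int_0^\infty v^{-2}\log^2(1+v)\,dv<\infty$. This proves (\ref{wts}).

\emph{Step 4: the mean displacement.} Let $V_i=e^{w_i-\omega_i}$ and $V=\sum_iV_i$. For $t>0$, by (\ref{dbm}), the drift of $V$ is
\[
V+\sum_i(\dot y_i-F_i)V_i+\sum_{i<j}\frac{-(V_i-V_j)(w_i-w_j)}{(x_i-x_j)(y_i-y_j)} .
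\]
The denominators are positive. So a term of the last sum can be positive only if $w_i-w_j$ lies between $0$ and $\omega_i-\omega_j$. In that case $|x_i-x_j|\ge|y_i-y_j|/2$ by (\ref{wts}), and $|V_i-V_j|\le\frac12(V_i+V_j)|\omega_i-\omega_j|$. The term is then at most $\rho_{ij}^2(V_i+V_j)$, so the last sum is at most $CV$.

The $x_i$ have Gaussian tails, so the local martingale part of $V$ is a martingale and $\E V(t)$ is continuous at $t=0$. By (\ref{err}) and Gronwall's lemma, $\E V(1)\le C(V(0)+1)\le Cm$. Since $\omega_k=0$, Jensen's inequality gives $\E w_k(1)\le\log(Cm)$. Put $h=b\sqrt{p/k}\ge b$. Then $m\le h^4$ and $y_k(1)-a_k\ge\gamma h/2$. If $b_0$ is large enough, we obtain for every $k\ge K$
\[
\E d_k\ge\gamma h/2-4\log h-C\ge c_1b,\qquad c_1=\gamma/4 .
\]

\emph{Step 5: the tail.} Let $k>2K$ and $r=\lceil bu/10\rceil$, so that $r\le K$. The eigenvalue $x_k(1)$ is at least the average of $x_{k-r+1}(1),\dots,x_k(1)$. Consecutive $a_j$ differ by at most $5/b$. By Step 4, the mean of this average is therefore at least
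\[
a_k-5(r-1)/b+c_1b\ge a_k+c_1b-u/2 .
\]
The average is $r^{-1/2}$-Lipschitz. So (\ref{conc}) bounds the probability in the lemma by $e^{-ru^2/16}\le e^{-bu^3/160}$. \fin

\subsection{The main theorem}

\stm{Theorem I (main result)} Let $2\le p\le n$ and $r_-=\max\{p^{2/3}(\log p)^{1/6},\,p^{4/3}n^{-1/3}\}$.
\begin{itemize}
\item[(i)] For every positive definite $\Sigma$, we have $\PP(N_-\ge c\,r_-)\ge1-C/\log p$. If $p^2\ge n\sqrt{\log p}$, this probability is at least $1-Ce^{-cp^{2/3}}$.
\item[(ii)] There is a positive definite $\Sigma$ with $\lambda_1\le2\lambda_p$ such that $\PP(N_-\le C\,r_-)\ge1-C/p^2$.
\end{itemize}

\prf (i) We may assume that $p$ is large. If $q>1/2$, then (\ref{single}) shows that the $\lfloor p/100\rfloor$ smallest eigenvalues are all underestimated with probability at least $1-Ce^{-cp}$, which is enough.

Let $q\le1/2$. Take the coupling of Lemma 1, and let $b_*,b$ be as in Lemma 7. Observe that
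\begin{equation}\label{order}
\big(p\max\{\tau,b_*\}\big)^{2/3}\asymp r_- .
\end{equation}
If $\tau\le b/8$, then on the coupling event $d_k<-b/8$ implies $\delta_k<0$. Lemma 7 and (\ref{order}) give the result.

Suppose now that $\tau>b/8$, and put $D=(8p\tau)^{1/3}$. Since $\tau^2\le C_0^2p$, we have $\tau\le CD$. By Lemmas 1 and 3, $\max_k|\delta_k|\le CD$ with probability at least $1-Ce^{-cp^{2/3}}$. The product formula for $\det(nW)$ and the inequality $\log v\le v-1$ give
\[
\sqrt n\sum_k\delta_k=n\log\det W\le\chi^2_\nu-np,\qquad\nu=np-\frac{p(p-1)}2 .
\]
By the chi-square tail bound, the right side is at most $-p^2/8$ with probability at least $1-e^{-cp^3/n}$. Here $p^3/n\ge cp$, because $\tau>1/8$. Thus $\sum_k\delta_k\le-cD^3$, while every term is at least $-CD$. It follows that $N_-\ge cD^2\ge c\,r_-$.

Finally, if $p^2\ge n\sqrt{\log p}$, then $\tau\ge b_*$. In that case Lemma 7 is used only when $b>b_*$, which gives the stronger probability.

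(ii) Let $b=C_1(\tau+(\log p)^{1/4})$, where $C_1$ is a large constant, so that $(pb)^{2/3}\asymp r_-$. If $q>1/2$ or $b>\sqrt p$, then $p\le Cr_-$ and we take $\Sigma=I$. Otherwise let $\lambda_{p+1-k}=e^{a_k/\sqrt n}$, with $a_k$ given by (\ref{ex}). Then
\[
\log(\lambda_1/\lambda_p)\le\frac{2p}{b\sqrt n}\le\frac2{C_1}\le\log2 .
\]
Apply Lemma 8 with $u=c_1b/2$. For large $C_1$ we have $u\ge\tau$ and $bu^3/160\ge3\log p$. So, with probability at least $1-p^{-2}$, we have $d_k>\tau$ for all $k>2K$. By Lemma 1, $N_-\le2K\le Cr_-$ with probability at least $1-C/p^2$. \fin

\section{The number of overestimated eigenvalues}

The same lemmas apply to $N_+$. When $p$ is much larger than $\sqrt n$, the example is built from several copies of (\ref{ex}) placed at different scales.

\stm{Theorem II} Let $2\le p\le n$ and $r_+=\min\{p^{2/3}(\log p)^{1/6},\,(n\log n)^{1/3}\}$.
\begin{itemize}
\item[(i)] For every positive definite $\Sigma$, we have $\PP(N_+\ge c\,r_+)\ge1-C/\log p$.
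\item[(ii)] There is a positive definite $\Sigma$ such that $\PP(N_+\le C\,r_+)\ge1-C/p$.
\end{itemize}

\prf We may assume that $p$, and hence $n$, is large. By interlacing, replacing $S$ and $\Sigma$ by their leading $p'\times p'$ blocks cannot increase $N_+$.

(i) Take $p'=\min\{p,\lfloor\varepsilon\sqrt n(\log n)^{1/4}\rfloor\}$ with a small constant $\varepsilon$. Then $\sqrt p\le p'\le n/2$. Either $p'\le\sqrt n$ or $\log n\le2\log p'$, and in both cases
\[
C_0p'/\sqrt n\le\varepsilon_0(\log p')^{1/4}/8 .
\]
Lemmas 1 and 7 in dimension $p'$ give $N_+\ge c\,(p')^{2/3}(\log p')^{1/6}\ge c\,r_+$ with probability at least $1-C/\log p$.

(ii) Replacing $A$ by $-A$ in the proof of Theorem I(ii), we get a matrix $\Sigma$ with
\begin{equation}\label{mirror}
\PP(N_+\le C\,r_-)\ge1-C/p^2 .
\end{equation}
Let $k_1=\lceil\sqrt n(\log n)^{1/4}\rceil$. If $p\le k_1$, then $r_-\le Cr_+$ and we are done. If $p>k_1$, then $r_+\ge c(n\log n)^{1/3}$, and by interlacing it suffices to treat $p=n$.

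We take $\Sigma=\diag(\Sigma_0,\theta\Sigma_1,\theta^2\Sigma_2,\dots)$ with $\theta$ small. Let $p_j$ be the size of $\Sigma_j$, let $k_j=p_0+\dots+p_{j-1}$, and let $n_j=n-k_j$. Write $W=U\diag(W_0,W_1,\dots)U^t$, where $U$ is block lower triangular with identity diagonal blocks. The $W_j$ are successive Schur complements, so $nW_j\sim W_{p_j}(n_j,I)$. As $\theta\to0$, we have $\Sigma^{1/2}U\Sigma^{-1/2}\to I$. Hence $N_+$ converges almost surely to $\sum_jN^{(j)}$, where $N^{(j)}$ counts the eigenvalues of $\Sigma_j$ overestimated by $\Sigma_j^{1/2}W_j\Sigma_j^{1/2}$. It remains to choose the blocks so that $\sum_jN^{(j)}\le C(n\log n)^{1/3}$ with probability at least $1-C/n$.

\emph{The first block.} Let $p_0=k_1$, and take $\Sigma_0$ from (\ref{mirror}). Then $N^{(0)}\le C(n\log n)^{1/3}$ with probability at least $1-C/n$.

\emph{The intermediate blocks.} For $j\ge1$ put $u_j=k_j/\sqrt n$. As long as $u_j\le4\sqrt{\log n}$, let
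\[
p_j=\Big\lceil\frac{k_j}{20C_0}\Big\rceil,\qquad b_j=b_0+\frac{4000\log n}{u_j^3},\qquad\Sigma_j=\exp(-A_j/\sqrt{n_j}),
\]
where $A_j$ is the matrix (\ref{ex}) with parameters $p_j,b_j$. We have $c\sqrt n\le p_j\le C\sqrt{n\log n}$, while $u_j$ and $b_j$ are $O(\sqrt{\log n})$. So for large $n$ we have $n_j\ge n/2$, Lemma 1 applies with parameters $p_j,n_j$, and Lemma 8 applies with $u=u_j/2$.

The matrix $\Sigma_j^{1/2}W_j\Sigma_j^{1/2}$ is $n_j/n$ times a sample covariance matrix with $n_j$ observations. For the latter matrix, overestimation in block $j$ therefore requires $\delta_k>\sqrt{n_j}\log(n/n_j)\ge u_j/\sqrt2$. The coupling error is $C_0p_j/\sqrt{n_j}\le u_j/5$. On the coupling event, overestimation thus requires a displacement of $-A_j$ that is at least $u_j/2$.

By Lemma 8, apart from at most $10(p_jb_j)^{2/3}$ indices, this has probability at most $\exp(-b_ju_j^3/1280)\le n^{-3}$ for each index. The $u_j$ grow geometrically and lie between $(\log n)^{1/4}$ and $4\sqrt{\log n}$. So the total number of excepted indices is at most
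\[
10\sum_j(p_jb_j)^{2/3}\le Cn^{1/3}\sum_j\Big(u_j^{2/3}+\Big(\frac{\log n}{u_j^2}\Big)^{2/3}\Big)\le C(n\log n)^{1/3}.
\]
The couplings fail with total probability at most $Ce^{-c\sqrt n}$.

\emph{The last blocks.} Once $u_j>4\sqrt{\log n}$, take $p_j=1$ and $\Sigma_j=1$. Chernoff's bound gives
\[
\PP(N^{(j)}=1)=\PP(\chi^2_{n-k_j}>n)\le e^{-k_j^2/(4n)}\le n^{-4}.
\]
A union bound over all blocks and indices completes the proof. \fin

\section{Interpretation of the results}

The two theorems also determine the extremal expectations.

\stm{Corollary 1} Uniformly in $2\le p\le n$, we have $\inf_\Sigma\E N_-\asymp r_-$ and $\inf_\Sigma\E N_+\asymp r_+$.

\prf The upper bounds follow from parts (ii) and $N_\pm\le p$. The lower bounds follow from parts (i) when $p$ is large. For bounded $p$, use $l_1\ge S_{11}$ and $l_p\le S_{pp}$, together with the fact that $\PP(\chi_n^2>n)$ and $\PP(\chi_n^2<n)$ are bounded away from 0. \fin

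The proofs explain the exponents as follows. Measure relative errors in units of $n^{-1/2}$, and suppose that their average size is $b$. By Lemma 3, no single error is much larger than $(pb)^{1/3}$. So a total downward error of order $pb$ must be shared by at least about $(pb)^{2/3}$ eigenvalues.

To make $N_-$ small one therefore wants $b$ small, and there are two obstacles. The downward bias of $\log\det S$ forces $b\gtrsim p/\sqrt n$. Moreover, a typical error has either sign with probability at least $e^{-Cb^4}$, so noise alone produces too many underestimates unless $b\gtrsim(\log p)^{1/4}$. These obstacles give the two terms of $r_-$. The orders $r_-$ and $r_+$ coincide up to $p\asymp\sqrt n(\log n)^{1/4}$ and separate beyond that point.

\section{A special case: fixed ratio $q$}

We return to the regime of \cite{hayou}. Theorem I and the Borel--Cantelli lemma give the following statement.

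\stm{Corollary 2} Let $p\to\infty$ with $q=p/n\in(0,1]$ fixed. For every sequence of positive definite covariance matrices, $\limsup N_+/p\le1-cq^{1/3}$ almost surely. There is a sequence with condition numbers at most 2 for which $\liminf N_+/p\ge1-Cq^{1/3}$ almost surely.
\medskip

For small $q$, the limiting spectrum of this example has the increasing quantile function
\[
v\mapsto\exp\Big(\kappa\big(\max(v,v_0)^2+\max(v,v_0)^{5/2}\big)\Big),\qquad 0\le v\le1,
\]
where $\kappa=1/(C_0C_1)$ and $v_0=4\kappa^{-2/3}q^{1/3}$. It has a Dirac mass of weight $v_0$ at the bottom, and the underestimated eigenvalues are asymptotically confined to the lowest proportion $2v_0$.

Compare this with what holds index by index. Let $j/p\to v\in(0,1)$. If $v<q/4$, then (\ref{single}) shows that the $j$th smallest eigenvalue is underestimated with probability tending to 1, whatever $\Sigma$ is. If $v>q/4$, take $\Sigma=\diag(I_{p-j},\theta I_j)$ with $\theta$ tending to 0 fast enough. The block factorization of Section 4 and the almost sure limit of the norm of a Wishart matrix \cite{geman} give
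\[
l_{p+1-j}/\lambda_{p+1-j}\to\big(\sqrt{1-q+qv}+\sqrt{qv}\big)^2>1
\]
in probability. So any one eigenvalue outside the lowest proportion $q/4$ can be overestimated. Nevertheless, for every spectrum, a proportion of order at least $q^{1/3}$ is underestimated.

\section{Conclusion}

For Gaussian data with $p\le n$, we have found up to universal constants the smallest possible numbers of overestimated and of underestimated eigenvalues. The lower bounds require no condition on the true spectrum, and the examples match them, including the logarithmic factors. We have not optimized the constants. In particular, the exact value of the largest limiting proportion of overestimated eigenvalues, as a function of $q$, remains open.

\end{document}
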